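\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\rcvx}{\rho_{\mathrm{cvx}}}
\newcommand{\rlip}{\rho_{\mathrm{Lip}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Med}{Med}

\title{Limits of complexity dependent bounds for convex\\ regularized problems with heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Regularized Empirical Risk Minimizer (RERM) can perform in kernel regression with heavy-tailed noise and an unknown design. Suppose that the kernel is bounded with eigenvalues at most $k^{-1/p}$, that the target has norm at most $R\geq1$, that the noise is Cauchy, and that the sample size $N$ exceeds a fixed power of $2R$. In the worst case over kernels and designs, the squared $L_2$-error is of order $(R^{ap}/N)^{1/(1+p)}$. Here $a=3$ for the best RERM with a fixed Lipschitz convex loss, $a=5/2$ for the best RERM with a convex loss tuned to $N$ and $R$, and $a=2$ for the best estimator. The lower bounds hold for every even convex regularizer that vanishes only at the origin and does not depend on the design. They extend to minmax Median-Of-Means estimators with any number of blocks, if the loss is a fixed Lipschitz one or if $p<1/2$. For a class of symmetric noises containing all Student laws, the gap to the minimax rate is a power of a truncated standard deviation, so it is bounded if and only if the variance is finite. When the kernel is only required to have a large but finite number of moments, the best RERM under Cauchy noise also misses the minimax exponent of $N$.

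\medskip\noindent\textbf{Keywords:} regularized learning, lower bounds, kernel methods, heavy tails, median-of-means, Dvoretzky's theorem.
\end{abstract}

\section{Introduction}

Kernel methods reduce nonparametric regression to a convex program. Given a sample $(X_i,Y_i)_{i=1}^N$ and a Reproducing Kernel Hilbert Space (RKHS) $\cH_K$, one selects a loss $\bar\ell$ and a regularizer $\phi$, and computes the RERM
\begin{equation}\label{eq:rerm}
\hat f_\lambda\in\argmin_{f\in\cH_K}\ \frac1N\sum_{i=1}^N\bar\ell(f(X_i),Y_i)+\lambda\phi(f)\enspace.
\end{equation}
Suppose that $K$ is bounded, that its eigenvalues are at most $k^{-1/p}$, and that the regression function $f^*$ has norm at most $R$. For light-tailed noise, the quadratic loss and $\phi=\|\cdot\|_{\cH_K}^2$ give the optimal rate $N^{-1/(1+p)}$ \cite{CDV}. Chinot \cite{Chinot} proved that the absolute loss keeps this rate under Cauchy noise, whatever the design. His result is part of a general theory for Lipschitz convex losses and even convex regularizers, which also covers minmax Median-Of-Means (MOM) estimators.

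These bounds are \emph{complexity dependent} in the sense of \cite{LM}: they are meant to show how the error grows with $R$, which is here the signal-to-noise ratio. Under Gaussian noise the optimal order is $(R^{2p}/N)^{1/(1+p)}$. Under Cauchy noise the local Bernstein constant used in \cite{Chinot} is of order $R^2$, and a much larger power of $R$ appears. One may blame the proof, the choice of $\bar\ell$ and $\phi$, or the method \eqref{eq:rerm} itself. We compute the share of each.

\begin{Theorem}[Informal]\label{thm:informal}
Let the noise be Cauchy and let $N$ exceed a fixed power of $2R$. In the worst case over bounded kernels and designs with eigenvalues at most $k^{-1/p}$, and over $\|f^*\|_{\cH_K}\leq R$, the best achievable value of $\|\hat f-f^*\|_{L_2}^2$ is of order
\[
\Big(\frac{R^{ap}}{N}\Big)^{1/(1+p)},\qquad
a=\begin{cases}
3&\text{among RERM with a fixed Lipschitz convex loss,}\\
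5/2&\text{among RERM with a convex loss depending on $N$ and $R$,}\\
2&\text{among all estimators.}
\end{cases}
\]
In the first two lines, $\phi$ ranges over all even convex functions that vanish only at $0$ and are chosen without knowledge of the design.
\end{Theorem}

So the absolute loss is not the right convex loss for this problem, and no choice of convex loss and regularizer is minimax. In fixed dimension the situation is quite different: the best convex loss for Cauchy noise is Lipschitz, and its asymptotic efficiency exceeds $0.87$ \cite{FKXS}.

Upper bounds for Lipschitz losses were developed in \cite{ACL,CLL,Chinot,Chinot2}. More recently, optimal or nearly optimal rates in $N$ have been proved for kernel least squares with three moments \cite{MMMG}, for the Cauchy loss \cite{WBK}, and for general convex losses under an embedding condition \cite{Kalogridis}. These works do not identify the optimal dependence on $R$.

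Barriers for whole families of convex methods are known in other models. Celentano and Montanari \cite{CM} treat convex penalties with the quadratic loss and a Gaussian design. Compton and Schramm \cite{CS} treat unpenalized convex losses in a problem of exact recovery. The closest work is that of Chen, Koehler, Moitra and Yau \cite{CKMY}, who show that convex losses fail in distribution-free linear regression under Huber contamination. We borrow their observation that a robust loss is insensitive to large errors at rare design points. In our setting nothing is contaminated and the noise law is fixed, symmetric and known, so the obstruction has to come from the interaction between the loss and the regularizer. To our knowledge, neither the lower bounds for the RERM nor the matching upper bounds were known.

\medskip
We now fix the framework. The data are i.i.d.\ copies of $(X,Y)$, where $Y=f^*(X)+W$, the design $X$ has law $\mu$, and $W$ is independent of $X$. Kernels are measurable and have a separable RKHS. We write $K_x=K(x,\cdot)$, and $\lambda_1\geq\lambda_2\geq\cdots$ denote the eigenvalues of $\Sigma=\bE[K_X\otimes K_X]$, which are those of the integral operator. Let $p\in(0,1)$, $q\in(2,\infty]$ and $R\geq1$.

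\begin{Assumption}\label{ass:model}
$\|K(X,X)^{1/2}\|_{L_q}\leq1$, $\lambda_k\leq k^{-1/p}$ for all $k\geq1$, and $\|f^*\|_{\cH_K}\leq R$.
\end{Assumption}

The bounded kernels of \cite{Chinot} correspond to $q=\infty$.

\begin{Assumption}\label{ass:noise}
$W$ has an even, positive, absolutely continuous density $g$ with finite Fisher information $I=\int (g')^2/g$.
\end{Assumption}

The next condition is needed only for the lower bound over all convex losses.

\begin{Assumption}\label{ass:tails}
There is $C_0>0$ such that $g*g\leq C_0\,g$, and $t^2\,\bP(|W|>t)\leq C_0\,\bE[W^2\ind_{|W|\leq t}]$ for all $t\geq1$.
\end{Assumption}

It holds whenever $g(w)\asymp(1+|w|)^{-1-\alpha}$ for some $\alpha>0$, because $g*g(w)\leq2\sup_{|y|\geq|w|/2}g(y)$. Thus every Student law satisfies Assumptions~\ref{ass:noise} and~\ref{ass:tails}. The Cauchy law is the case $\alpha=1$.

\begin{Assumption}\label{ass:proc}
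The loss $\bar\ell:\bR^2\to\bR$ is measurable and convex in its first variable. The regularizer $\phi:\cH_K\to[0,\infty]$ is even and convex, and $\phi(f)=0$ if and only if $f=0$.
\end{Assumption}

Both may depend on $N,R,p,q,g$ and $K$, but not on $\mu$, $f^*$ or the data. The loss need not be a function of the residual. Infinite values of $\phi$ allow for constraints.

The \textbf{contributions} of the paper are the following.
\begin{itemize}\setlength{\itemsep}{1pt}
\item We prove lower bounds for all RERM satisfying Assumption~\ref{ass:proc}, for every $q>2$.
\item For $q\geq2+8/p$, we match them with explicit Lipschitz losses. We also show that a second, linear, step recovers the minimax rate.
\item We extend the lower bounds to minmax MOM estimators with fixed Lipschitz losses, and with all convex losses when $p<1/2$.
\item We show that the same lower bounds already hold for smoothing splines on $[0,1]$.
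\end{itemize}
Sections~\ref{sec:rerm} and~\ref{sec:mom} deal with RERM and minmax MOM estimators, and Section~\ref{sec:app} with examples. All proofs are in Sections~\ref{app:lower}--\ref{app:supp}.

\paragraph{Notations:} The letters $c,C$ denote positive constants that depend only on $p,q,g$ unless stated otherwise, and may change from line to line. We write $L_2$ for $L_2(\mu)$, $\|\cdot\|$ for Hilbert and operator norms, $P_N$ for the empirical mean, and $\|f\|_N^2=P_Nf^2$. We set $\omega=1/(q-2)$, with $\omega=0$ when $q=\infty$.

\section{Regularized Empirical Risk Minimization}\label{sec:rerm}

All our rates solve the same fixed point equation.

\begin{Definition}\label{def:rate}
A \emph{profile} is a continuous non-decreasing function $\sigma$ on $[1,\infty)$ with $1\leq\sigma(t)\leq t$. For $N\geq R^{p(3+2\omega)}$, its \emph{rate} $\rho\in(0,1]$ and its \emph{amplitude} $M\geq R$ are the unique solution of
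\begin{equation}\label{eq:rate}
N\rho^{1+p}=\big(R^2\sigma(M)\big)^p,\qquad M=R\,(R^2/\rho)^{\omega}\enspace.
\end{equation}
We denote by $\rho_*\leq\rcvx\leq\rlip$ the respective rates of the profiles
\[
\sigma(t)=1,\qquad \sigma_W(t)=1\vee\sqrt{\bE[W^2\wedge t^2]},\qquad \sigma(t)=t\enspace.
\]
\end{Definition}

For bounded kernels $M=R$. In general $\rho_*=(R^{2p}/N)^{1/(1+p)}$, and a profile $\sigma(t)\asymp t^b$ gives
\begin{equation}\label{eq:explicit}
\rho\asymp\bigg(\frac{R^{p(2+b+2b\omega)}}{N}\bigg)^{1/(1+p+pb\omega)}\enspace.
\end{equation}
For Cauchy noise, $\sigma_W(t)\asymp\sqrt t$. Theorem~\ref{thm:informal} corresponds to $\omega=0$ and $b=1,\ 1/2,\ 0$.

A loss enters the lower bounds through a single function, its \emph{score at the origin} $\psi(y)=-\partial_u^+\bar\ell(u,y)|_{u=0}$, where $\partial^+$ is the right derivative. Let
\[
\Gamma(\bar\ell)=\|\psi\|_\infty^2\big/\bE\psi^2(W)\enspace,
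\]
where $\|\psi\|_\infty$ is the essential supremum. We put $\Gamma=\infty$ if $\|\psi\|_\infty=\infty$, and $\Gamma=1$ if $\|\psi\|_\infty=0$. For a Lipschitz loss that does not depend on $(N,R)$, $\Gamma$ is a finite constant. It equals $1$ for the absolute loss.

By the \emph{linear kernel} we mean $K(x,x')=\inr{x,x'}$ on $\ell_2$, or on the unit ball of $\ell_2$ if $q=\infty$. Its RKHS is $\ell_2$. Here is our main result.

\begin{Theorem}\label{thm:lower}
Let $K$ be the linear kernel. Grant Assumptions~\ref{ass:noise} and~\ref{ass:proc}. Let $N\geq(2R)^C$ and $0<\lambda_-\leq\lambda_+<\infty$.
\begin{itemize}
\item[(a)] Grant also Assumption~\ref{ass:tails}. There exists $(\mu,f^*)$ satisfying Assumption~\ref{ass:model} such that, with probability at least $0.9$, for all $\lambda\in[\lambda_-,\lambda_+]$, every solution of \eqref{eq:rerm} satisfies
\[
\|\hat f_\lambda-f^*\|_{L_2}^2\geq c\,\rcvx\enspace.
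\]
\item[(b)] If $\Gamma(\bar\ell)\leq\Gamma_0<\infty$, the same conclusion holds with $\rlip$ in place of $\rcvx$ and without Assumption~\ref{ass:tails}. The constants $c,C$ then depend also on $\Gamma_0$.
\end{itemize}
\end{Theorem}

The constants do not depend on $\phi$ or $\lambda_\pm$, and in (a) they do not depend on $\bar\ell$. Since the bound is simultaneous in $\lambda$, it applies when $\lambda$ is selected in $[\lambda_-,\lambda_+]$ by cross-validation, or even by an oracle.

Both bounds are attained with the usual regularizer. Let $H(w)=\sqrt{1+w^2}$ be the smooth Huber loss, and set
\[
\varepsilon_N=\exp(-N^c)+N^{-2\omega}\,\ind_{q<\infty}\enspace.
\]

\begin{Theorem}\label{thm:upper}
Grant Assumptions~\ref{ass:model} and~\ref{ass:noise} with $q\geq2+8/p$. Let $N\geq(2R)^C$ and $\phi=\frac12\|\cdot\|^2$. Each of the following holds with probability at least $1-\varepsilon_N$.
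\begin{itemize}
\item[(a)] Let $M$ be the amplitude associated with $\rcvx$ and let $\sigma=\sigma_W(M)$. The RERM with
\begin{equation}\label{eq:loss}
\bar\ell(u,y)=H(y-u)+\frac{M^2}{\sigma}H\Big(\frac{y-u}{M}\Big),\qquad\lambda=\frac{\rcvx}{\sigma R^2}
\end{equation}
satisfies $\|\hat f_\lambda-f^*\|_{L_2}^2\leq C\rcvx$.
\item[(b)] Let $M$ be the amplitude associated with $\rlip$. The RERM with $\bar\ell(u,y)=H(y-u)$ and $\lambda=\rlip/(MR^2)$ satisfies $\|\hat f_\lambda-f^*\|_{L_2}^2\leq C\rlip$.
\end{itemize}
\end{Theorem}

The optimal loss \eqref{eq:loss} adds two Huber losses, one at the scale of the noise and one at the scale of the signal. The next result shows that $\rcvx$ is a limit of the method and not of the problem.

\begin{Theorem}\label{thm:refit}
Grant the assumptions of Theorem~\ref{thm:upper}, and let $M$ be the amplitude associated with $\rho_*$. Let $\hat f_\lambda$ be the RERM with loss $H(y-u)$ and $\lambda=\rho_*/(MR^2)$, and let
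\[
\tilde f=\argmin_{f\in\cH_K}\ \|f-\hat f_\lambda\|_N^2+\frac{\rho_*}{R^2}\|f\|^2\enspace.
\]
Then $\|\tilde f-f^*\|_{L_2}^2\leq C\rho_*$ with probability at least $1-\varepsilon_N$. Conversely, for the linear kernel and any estimator, there exists $(\mu,f^*)$ satisfying Assumption~\ref{ass:model} under which the squared error is at least $c\rho_*$ with probability at least $1/3$.
\end{Theorem}

The converse is classical. Following an undersmoothed robust fit by a least squares procedure is in the spirit of the local medians of \cite{BCZ}.

Under Assumptions~\ref{ass:noise} and~\ref{ass:tails}, and for $q\geq2+8/p$, the three theorems show that the best RERM misses the minimax rate by a factor of exact order
\[
\rcvx/\rho_*=\sigma_W(M)^{p/(1+p)}\enspace.
\]
Since $M\geq R$, this factor is bounded over the range $N\geq(2R)^C$ \textbf{if and only if the noise has a finite variance}.

\medskip\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:lower}:} Take Cauchy noise, $q=\infty$ and $\phi=\|\cdot\|^2$, and pretend that $\bE\psi^2(W)=1$. Suppose that the error is much smaller than $\rho$. Our design has $d\asymp N\rho$ frequent points, with eigenvalues $d^{-1/p}$. To damp the noise at these points one needs $\lambda\gtrsim d^{-1/p}$.

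The design also has a rare point of mass $\rho/R^2$, at which $f^*$ is of order $R$. The responses there fall in a region to which the noise alone gives probability $1/R$. Since $\bE\psi^2(W)=1$, the score is typically at most $\sqrt R$ in that region. So the loss pulls the estimate at the rare point with a force of at most $\sqrt R\,\rho/R^2$, while the regularizer pulls it back with a force $\lambda R$. This gives $\rho\gtrsim R^{5/2}(N\rho)^{-1/p}$, that is, $\rho\gtrsim\rcvx$. For a bounded score, $\sqrt R$ is replaced by $1$.

In the proof, a concentration function inequality replaces the normalization of $\psi$. For a general $\phi$, Dvoretzky's theorem provides a subspace from which $\phi$ looks radial, and we place the design there.

\section{Minmax MOM estimators}\label{sec:mom}

Let $1\leq S\leq N$ and let $B_1,\dots,B_S$ be fixed disjoint blocks of $\lfloor N/S\rfloor$ indices. Let $L_s(f)=|B_s|^{-1}\sum_{i\in B_s}\bar\ell(f(X_i),Y_i)$ and $F=\{\phi<\infty\}$. A minmax MOM estimator $\hat f_{\lambda,S}$, as studied in \cite{Chinot,CLL}, is a point of $F$ at which
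\[
T(f)=\sup_{h\in F}\Big\{\Med_{s\leq S}\big(L_s(f)-L_s(h)\big)+\lambda\big(\phi(f)-\phi(h)\big)\Big\}
\]
is finite and minimal. For even $S$, the median is the mean of the two middle values. The case $S=1$ is the RERM.

One could hope to let the median absorb the heavy tails and to use a steeper loss. Under the following conditions this does not improve the rates.

\begin{Theorem}\label{thm:mom}
Let $1\leq S\leq N$. Part (b) of Theorem~\ref{thm:lower} holds for $\hat f_{\lambda,S}$ in place of $\hat f_\lambda$. So does part (a), provided that $p<1/2$ or $\Gamma(\bar\ell)\leq N^c$. The constants do not depend on $S$.
\end{Theorem}

The link with the RERM is a Pareto property. The median is monotone and commutes with the addition of a constant. Hence $T(f)\leq T(h)+\max_s(L_s(f)-L_s(h))+\lambda(\phi(f)-\phi(h))$ for all $f,h\in F$. Taking $h=\hat f_{\lambda,S}$ gives
\begin{equation}\label{eq:pareto}
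\max_{s\leq S}\big(L_s(f)-L_s(\hat f_{\lambda,S})\big)\geq\lambda\big(\phi(\hat f_{\lambda,S})-\phi(f)\big)\qquad\text{for all }f\in F\enspace.
\end{equation}
By convexity, $\hat f_{\lambda,S}$ then behaves like a RERM in which the blocks carry data-dependent weights. For small $S$ we prove the lower bound uniformly over these weights. For large $S$, most blocks miss the rare point and the median ignores it.

\section{Applications}\label{sec:app}

\subsection{Linear models and unbounded kernels}

Theorems~\ref{thm:lower} and~\ref{thm:mom} concern the linear model $Y=\inr{\theta^*,X}+W$ in $\ell_2$. They cover the ridge penalty, the Lasso, the elastic net and every norm. Our designs are far from the isotropic sub-Gaussian ones for which \cite{Chinot} analyzes the elastic net.

Let $W$ be Student with $\alpha<2$ degrees of freedom, so that $\sigma_W(t)\asymp t^{1-\alpha/2}$. If $\|X\|\leq1$, the rate of the best RERM is
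\[
\big(R^{(3-\alpha/2)p}/N\big)^{1/(1+p)}\enspace.
\]
For $\alpha=2$, the gap to the minimax rate is of order $(\log eR)^{p/(2+2p)}$.

Now let $R=1$ and assume only $\bE\|X\|^q\leq1$, with $2+8/p\leq q<\infty$. Under Cauchy noise, \eqref{eq:explicit} gives
\[
\rho_*=N^{-\frac1{1+p}},\qquad\rcvx\asymp N^{-\frac{1}{1+p+p/(2q-4)}},\qquad\rlip=N^{-\frac{1}{1+p+p/(q-2)}}\enspace.
\]
Therefore the boundedness of the kernel in \cite[Theorem 1]{Chinot} \textbf{cannot be relaxed to any finite moment}, even after changing the convex loss and the regularizer. The rate $N^{-1/(1+p)}$ itself remains achievable, by Theorem~\ref{thm:refit}.

\subsection{Smoothing splines}

Let $K(x,x')=x\wedge x'$ on $[0,1]$. Then $\cH_K$ consists of the absolutely continuous functions with $f(0)=0$ and $\|f\|^2=\int_0^1(f')^2<\infty$. Every design satisfies Assumption~\ref{ass:model} with $p=1/2$ and $q=\infty$ (see Section~\ref{app:spline}).

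\begin{Theorem}\label{thm:spline}
For this kernel, $p=1/2$, $q=\infty$ and $\phi=\|\cdot\|^2$, both parts of Theorem~\ref{thm:lower} hold simultaneously for all $\lambda>0$, with probability at least $1/5$ instead of $0.9$.
\end{Theorem}

Consider Cauchy noise and $N\geq(2R)^C$. Over all designs, the best smoothing spline with a fixed Lipschitz convex loss has squared error of order $RN^{-2/3}$. With the best convex loss the order is $R^{5/6}N^{-2/3}$. The estimator $\tilde f$ achieves $R^{2/3}N^{-2/3}$.

\section{Conclusion}

For bounded kernels and for kernels with enough moments, we have found the exact worst-case rate of convex regularized risk minimization under regular heavy tails, once $N$ exceeds a power of $2R$. A convex loss does not remove the effect of an infinite variance. It reduces this effect to the factor $\sigma_W(M)^{p/(1+p)}$.

Several questions remain. Our lower bounds do not cover non-convex losses, regularizers built from the design, or MOM estimators with both $p\geq1/2$ and $\Gamma(\bar\ell)>N^c$. Our upper bounds are tuned with the knowledge of $R$ and use smooth losses. In particular, for the absolute loss itself we prove only the lower bound $\rlip$.

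\appendix

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:mom}}\label{app:lower}

We treat all $S$ at once. Let $(\rho,M)$ be associated with the profile $\sigma_W$ in case (a), and with $\sigma(t)=t$ in case (b). Write $\sigma=\sigma(M)$, and set
\[
d=\lceil N\rho\rceil,\quad m=\frac{N}{Sd},\quad\kappa^2=3^{-1/p}d^{1-1/p},\quad\delta=\delta_0\sqrt\rho,\quad\delta_0=\frac1{32}\wedge\frac1{10\sqrt I}\enspace.
\]
We will choose a large absolute constant $A$ and then a small constant $\eta$. The constants $c,C$ in the estimates below do not depend on $\eta$.

By \eqref{eq:rate}, $N\rho=(R^2\sigma/\rho)^p\geq1$. Hence
\begin{equation}\label{eq:kappa}
\frac{cN\rho^2}{R^2\sigma}\leq\kappa^2\leq1,\qquad\frac1{2\rho}\leq Sm\leq\frac1\rho\enspace.
\end{equation}
Moreover $N\rho^2=\rho^{1-p}R^{2p}\sigma^p$ and $N^2\rho^3=\rho^{1-2p}R^{4p}\sigma^{2p}$. Since $\rho\leq\rlip$ and $N\geq(2R)^C$, \eqref{eq:explicit} gives $c_0=c_0(p,q)>0$ such that
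\begin{equation}\label{eq:small}
N\rho^2\leq N^{-2c_0}\sigma,\qquad\text{and}\qquad N^2\rho^3\leq\sigma\quad\text{if }p<1/2\enspace.
\end{equation}

\subsection{Construction of the example}

We first work in $\bR^{d+2}\subset\ell_2$, with orthonormal basis $e_0,\dots,e_{d+1}$, and identify $v$ with $f_v=\inr{v,\cdot}$. Given $t\in[1/4,M/2]$ and signs $\epsilon_1,\dots,\epsilon_d$, let $\theta^*=(R/2)e_0+2\delta e_{d+1}$ and $f^*=f_{\theta^*}$. The design is the following, with the remaining mass at the origin.
\[
\begin{array}{l|c|c}
\text{point}&\text{mass}&\text{value of }f^*\\\hline
x_0=(2t/R)\,e_0&\pi=\eta\rho/t^2&t\\
x_j=(\epsilon_je_{d+1}+\kappa e_j)/2,\quad1\leq j\leq d&1/(4d)&\epsilon_j\delta\\
x_{d+1}=e_{d+1}/2&1/4&\delta
\end{array}
\]

Let us check Assumption~\ref{ass:model} for small $\eta$. We have $\pi\leq16\eta\leq1/4$ and $\|\theta^*\|\leq R$. The points $x_1,\dots,x_{d+1}$ have norm at most $1$ and total mass $1/2$. If $q=\infty$, then $\|x_0\|\leq1$. Otherwise $\pi\|x_0\|^q\leq4\eta\rho M^{q-2}/R^q=4\eta$.

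Next, $x_j\otimes x_j\preceq\frac12(e_{d+1}\otimes e_{d+1}+\kappa^2e_j\otimes e_j)$. So $\Sigma$ is dominated by a diagonal operator with one entry $3/16$, one entry $4\eta\rho/R^2\leq2^{-1/p}$, and $d$ entries $\kappa^2/(8d)\leq(d+2)^{-1/p}$. This gives the eigenvalue condition. Moving mass to the origin preserves Assumption~\ref{ass:model}.

\paragraph{Many blocks.} Suppose that $S>4\eta N\rho/M^2$. Take $t=M/2$, and put mass $\pi/20$ at $x_0$ and the rest at $0$. The expected number of observations at $x_0$ is less than $S/20$. So, with probability at least $0.9$, more than half of the blocks contain none. The functions $L_s$ of these blocks are constant, hence $T=\lambda\phi$. The estimator is then $0$, and its squared error is $\eta\rho/20$.

From now on we assume that
\begin{equation}\label{eq:S}
S\leq4\eta N\rho/M^2\enspace.
\end{equation}
By \eqref{eq:kappa} and \eqref{eq:small}, this implies $m\geq M^2/(8\eta N\rho^2)\geq N^{2c_0}$.

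\paragraph{The scale of the score.} With the convention $\sup\emptyset=0$, define
\[
\tau=\sup\big\{u>0:\ \bE[(\psi(W)/u)^2\wedge1]\geq A/m\big\}<\infty\enspace.
\]
The expectation is continuous in $u$ and tends to $\bP(\psi(W)\neq0)$ as $u\to0$. Therefore
\begin{equation}\label{eq:tau}
\bE[\psi^2(W)\wedge\tau^2]=A\tau^2/m,\qquad\bP(|\psi(W)|>\tau)\leq A/m\enspace.
\end{equation}
If $\Gamma(\bar\ell)\leq N^{c_0}$, then $\Gamma(\bar\ell)\leq m/A$, and so $\tau\geq\|\psi\|_\infty$. This applies in particular in case (b).

\paragraph{A random height.} We draw $t$ at random, independently of the noise, in such a way that
\begin{equation}\label{eq:shift}
\bE\big[t^{-2}\chi(t+W)\big]\leq C\sigma^{-2}\,\bE\chi(W)\qquad\text{for }\chi=\psi^2\wedge\tau^2\text{ and }\chi=\ind_{|\psi|>\tau}\enspace.
\end{equation}
In case (b), the constant $t=M/2$ works, because $\sigma=M$, $\tau\geq\|\psi\|_\infty$ and $\|\psi\|_\infty^2\leq\Gamma_0\bE\psi^2(W)$.

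In case (a), give $t$ the density $t^2g(t)/z$ on $[1/4,M/2]$, where $z$ is the normalization. For any $\chi\geq0$, the left side of \eqref{eq:shift} is at most $z^{-1}\int\chi\,(g*g)\leq C_0z^{-1}\bE\chi(W)$. It remains to see that $z\geq c\sigma^2$. We have $z\geq\int_{1/4}^{1/2}t^2g(t)\,dt>0$, which suffices if $M\leq2$. If $M\geq2$, we also use that Assumption~\ref{ass:tails} gives
\[
\bE[W^2\wedge M^2]\leq4\,\bE[W^2\wedge(M/2)^2]\leq4(1+C_0)(1/16+2z)\enspace.
\]

We claim that
\begin{equation}\label{eq:trunc}
\bP\big(\exists i:\ X_i=x_0,\ |\psi(Y_i)|>\tau\big)\leq0.01\enspace.
\end{equation}
If $\Gamma(\bar\ell)\leq N^{c_0}$, this probability is zero. Otherwise we have $S=1$ or $p<1/2$. By \eqref{eq:shift}, \eqref{eq:tau} and \eqref{eq:kappa}, the probability is at most $C\eta N\rho/(\sigma^2m)\leq C\eta SN\rho^2/\sigma^2$. Since $S\leq N\rho$, \eqref{eq:small} bounds this by $C\eta$ in both cases. The claim follows for small $\eta$.

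\paragraph{The case $\tau=0$.} Keep the mass $\pi$ at $x_0$ and move the rest to $0$. By \eqref{eq:trunc} there is a value of $t$ for which, with probability at least $0.99$, $\psi(Y_i)=0$ whenever $X_i=x_0$. Then $0$ minimizes every $L_s$, so that $T(0)=0$ and $T\geq\lambda\phi$. The estimator is $0$, and its squared error is $\eta\rho$. From now on we assume that $\tau>0$.

\subsection{Deterministic argument}

Set $\epsilon_0=1$. For $0\leq j\leq d$, define $Z_j\in\bR^S$ by
\[
Z_{js}=\epsilon_j\sum_{i\in B_s:\,X_i=x_j}\psi(Y_i)\enspace.
\]
Let $\Omega$ be the event on which
\begin{align}
&\#\{1\leq j\leq d:\ \inr{w,Z_j}<-\tau\}\geq d/5\quad\text{for every unit vector }w\in\bR^S\enspace,\label{eq:O1}\\
&t\,\|Z_0\|<R^2\kappa^2\tau/(64\delta)\enspace.\label{eq:O2}
\end{align}
By Proposition~\ref{prop:event} below, we can fix $t$ and the signs so that $\bP(\Omega)\geq0.96$.

Let $c_1=(\eta/16)\wedge(\delta_0^2/400)$. In view of the masses, $\|f-f^*\|_{L_2}^2\leq c_1\rho$ implies
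\begin{equation}\label{eq:good}
f(x_0)\geq\frac{3t}4,\qquad|f(x_{d+1})|\leq2\delta,\qquad\#\{1\leq j\leq d:\ |f(x_j)-\epsilon_j\delta|\geq\delta\}\leq\frac d{100}\enspace.
\end{equation}
Let $\cG=\{v\in\bR^{d+2}:\|f_v-f^*\|_{L_2}^2\leq c_1\rho\}$. This set is compact, because the design spans $\bR^{d+2}$. Every $v\in\cG$ satisfies $v_0\geq R/4$ and $|v_{d+1}|\leq4\delta$.

\begin{Lemma}\label{lem:kkt}
On $\Omega$, for every $v\in\cG$ there exists $v'\in\bR^{d+2}$ with $\|v'\|\leq\|v\|$ and $L_s(v')<L_s(v)$ for all $s$.
\end{Lemma}

\begin{proof}
Suppose that this fails for some $v\in\cG$. By the minimax theorem, there is a unit vector $w$ with non-negative entries such that $v$ minimizes $\sum_sw_sL_s$ on the ball of radius $\|v\|$. Hence there exist $\Lambda\geq0$ and subgradients $-z_i$ of $\bar\ell(\cdot,Y_i)$ at $f_v(X_i)$ such that
\begin{equation}\label{eq:kkt}
\sum_{s=1}^Sw_s\sum_{i\in B_s}z_iX_i=\Lambda v\enspace.
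\end{equation}
By convexity, $z_i\leq\psi(Y_i)$ if $f_v(X_i)>0$, and $z_i\geq\psi(Y_i)$ if $f_v(X_i)<0$.

By \eqref{eq:O1} and \eqref{eq:good}, some $j\in\{1,\dots,d\}$ satisfies both $\inr{w,Z_j}<-\tau$ and $\epsilon_jf_v(x_j)>0$. Since $2\epsilon_jf_v(x_j)=v_{d+1}+\kappa\epsilon_jv_j$, we have $\epsilon_jv_j\geq-4\delta/\kappa$. Coordinate $j$ of \eqref{eq:kkt} gives
\[
-\frac{4\delta\Lambda}\kappa\leq\Lambda\epsilon_jv_j\leq\frac\kappa2\inr{w,Z_j}<-\frac{\kappa\tau}2\enspace,
\]
so that $\Lambda\geq\kappa^2\tau/(8\delta)$. Since $f_v(x_0)>0$, coordinate $0$ gives
\[
\frac{\Lambda R}4\leq\Lambda v_0\leq\frac{2t}R\inr{w,Z_0}\leq\frac{2t}R\|Z_0\|\enspace.
\]
Together these inequalities contradict \eqref{eq:O2}.
\end{proof}

For $\phi=\|\cdot\|^2$, Lemma~\ref{lem:kkt} and \eqref{eq:pareto} finish the proof. For a general $\phi$ we rotate the example. For $r\in[0,1]$, define
\[
\beta(r)=\max_{v\in\cG}\ \min_{\|y\|\leq1}\ \max_s\big(L_s(r\|v\|y)-L_s(v)\big)\enspace.
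\]
This random function is continuous and non-increasing, and $\beta(1)<0$ on $\Omega$. The events
\[
\Omega_n=\big\{\beta(1-2/n)<-\lambda_+/n,\ \ \beta(0)\leq n\lambda_-\big\},\qquad n\geq2,
\]
therefore increase to a set containing $\Omega$. Fix $n$ such that $\bP(\Omega_n)\geq0.9$.

Let $V:\bR^{d+2}\to\ell_2$ be the isometry given by Lemma~\ref{lem:round} for this $n$. Our final example has design $VX$ and target $V\theta^*$. It satisfies Assumption~\ref{ass:model} and has the same responses $Y_i$. In this example, the block risks and the $L_2$-error of a vector $\theta\in\ell_2$ are those of $V^*\theta$ in the original one.

Suppose that $\Omega_n$ holds and that, for some $\lambda\in[\lambda_-,\lambda_+]$, an estimator $\hat\theta$ satisfies $v=V^*\hat\theta\in\cG$. Taking $f=0$ in \eqref{eq:pareto} gives $\phi(\hat\theta)\leq\beta(0)/\lambda\leq n$. Let $a$ be the smallest element of $\{1/n,2/n,\dots,n\}$ with $a\geq\phi(\hat\theta)$. By Lemma~\ref{lem:round}, every $v'$ with $\|v'\|\leq(1-2/n)\|v\|$ is of the form $V^*\theta'$ with $\phi(\theta')\leq a\leq\phi(\hat\theta)+1/n$. Then \eqref{eq:pareto} gives
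\[
\max_s\big(L_s(v')-L_s(v)\big)\geq-\lambda_+/n\enspace.
\]
Thus $\beta(1-2/n)\geq-\lambda_+/n$, a contradiction. So on $\Omega_n$ every estimator has squared error larger than $c_1\rho$.

\subsection{Control of the stochastic event}

\begin{Proposition}\label{prop:event}
Draw $t$ as in \eqref{eq:shift}, and let the $\epsilon_j$ be independent uniform signs, independent of $t$. If $A$ is large enough and $\eta$ is small enough, each of \eqref{eq:O1} and \eqref{eq:O2} holds with probability at least $0.98$.
\end{Proposition}

\begin{proof}
We start with \eqref{eq:O2}. Define $\bar Z_0$ like $Z_0$, with $|\psi|\wedge\tau$ in place of $\psi$. By \eqref{eq:trunc}, $\|Z_0\|\leq\|\bar Z_0\|$ with probability at least $0.99$. Given $t$, the expected number of observations at $x_0$ in a block is at most $n_t=N\pi/S$, and $n_t\geq1$ by \eqref{eq:S}. With $\chi=\psi^2\wedge\tau^2$, we get
\[
\bE[\bar Z_{0s}^2\mid t]\leq(n_t+n_t^2)\,\bE[\chi(t+W)\mid t]\leq2n_t^2\,\bE[\chi(t+W)\mid t]\enspace.
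\]
Summing over $s$, and using \eqref{eq:shift}, \eqref{eq:tau} and \eqref{eq:kappa},
\[
\bE\big[t^2\|\bar Z_0\|^2\big]\leq\frac{2\eta^2N^2\rho^2}{S}\cdot\frac{CA\tau^2}{\sigma^2m}\leq\frac{C\eta^2N^2\rho^3\tau^2}{\sigma^2}\leq C\eta^2\Big(\frac{R^2\kappa^2\tau}{64\delta}\Big)^2\enspace.
\]
For small $\eta$, Markov's inequality gives \eqref{eq:O2} with probability at least $0.98$.

We turn to \eqref{eq:O1}, and generate the design in two steps. First, observation $i$ receives each label $j\in\{1,\dots,d\}$ with probability $1/(2d)$, and no label with probability $1/2$. Then an observation with label $j$ is placed at $\zeta_ix_j$, where the $\zeta_i$ are independent Bernoulli$(1/2)$ variables. The unlabelled observations account for $x_0$, $x_{d+1}$ and the rest of the mass at $0$.

The number $n_{js}$ of labels $j$ in $B_s$ is binomial, with mean in $[m/4,m/2]$. Since $m\geq N^{2c_0}$, Chernoff's bound shows that all the $n_{js}$ lie in $[m/8,m]$ with probability at least $0.99$. We condition on such labels. The vectors $Z_1,\dots,Z_d$ are then independent.

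Fix $j$ and a unit vector $w$. Let $Q(u)=\sum_sw_s\sum_i\zeta_i\psi(u+W_i)$, where the inner sum runs over the indices of $B_s$ with label $j$. Then $\inr{w,Z_j}=\epsilon_jQ(\epsilon_j\delta)$. Let $\xi=w_s\zeta_i\psi(W_i)$ be a term of $Q(0)$, and let $\xi'$ be an independent copy. With probability $1/2$, exactly one of their two Bernoulli factors vanishes. By \eqref{eq:tau},
\[
\bE\Big[\frac{(\xi-\xi')^2}{\tau^2}\wedge1\Big]\geq\frac12\,\bE\Big[\frac{w_s^2\psi^2(W)}{\tau^2}\wedge1\Big]\geq\frac{w_s^2A}{2m}\enspace.
\]
These quantities sum to at least $A/16$. By Lemma~\ref{lem:tools}(i), we can fix the absolute constant $A$ so that $\bP(|Q(0)|\leq\tau)\leq0.1$.

At most $Sm\leq1/\rho$ noise variables enter $Q$, and $\int(\sqrt{g(\cdot-\delta)}-\sqrt g)^2\leq I\delta^2/4$. So shifting all of them by $\delta$, or by $-\delta$, changes their joint law by at most $\delta_0\sqrt I/2\leq0.05$ in total variation. Therefore
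\begin{equation}\label{eq:onej}
\bP(\inr{w,Z_j}<-\tau)=\tfrac12\bP(Q(\delta)<-\tau)+\tfrac12\bP(Q(-\delta)>\tau)\geq\tfrac12\cdot0.9-0.05=0.4\enspace.
\end{equation}
Finally, $S/d\leq4\eta$ by \eqref{eq:S}. Apply Lemma~\ref{lem:tools}(ii) and Markov's inequality. For small $\eta$, with conditional probability at least $0.99$, the fraction of the $Z_j$ in every half-space is within $0.2$ of its expectation. This proves \eqref{eq:O1}.
\end{proof}

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:refit}}\label{app:upper}

The three RERM in these theorems have a common form. There is a pair $(\rho,M)$ from Definition~\ref{def:rate} and a number $\sigma\in[1,M]$ such that $\lambda=\rho/(\sigma R^2)$. We have $\sigma=\sigma_W(M)$ for the loss \eqref{eq:loss}, and $\sigma=M$ for the loss $H$. In both cases $-\partial_u\bar\ell(u,y)=\psi(y-u)$, where $\psi$ is odd and satisfies
\begin{gather}
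|\psi|\leq2M,\qquad\bE\psi^2(W)\leq4,\qquad c\,\ind_{[-1,1]}\leq\psi'\leq2,\qquad|\psi''|\leq2\enspace,\label{eq:P1}\\
x\big(\psi(w)-\psi(w-x)\big)\geq\frac{x^2\wedge M|x|}{32\,\sigma}\qquad\text{for }|w|\leq2,\ x\in\bR\enspace.\label{eq:P2}
\end{gather}
Indeed, \eqref{eq:P1} follows from $|H'(w)|\leq|w|\wedge1$, $H''(w)=(1+w^2)^{-3/2}$ and $|H'''|\leq1$. Since $H''\geq1/32$ on $[-3,3]$, we have $x(H'(w)-H'(w-x))\geq(x^2\wedge|x|)/32$ for $|w|\leq2$. This gives \eqref{eq:P2} directly for $H$, and after rescaling by $M$ for \eqref{eq:loss}.

Set $U=N^{2\omega}$ and $\nu=\rho/R^2\geq\lambda$. From $\rho\geq\rho_*$ we obtain $\lambda^{-p}/N\leq M\rho$ and $M\leq R^{1+2\omega}N^{\omega/(1+p)}$. Since $\omega\leq p/8$ and $N\geq(2R)^C$, there is $c_2>0$ such that
\begin{equation}\label{eq:large}
\frac{N\lambda}{UM^3}\geq\frac{N\rho}{R^2UM^4}\geq R^{-6-8\omega}N^{\frac{p-(6+2p)\omega}{1+p}}\geq N^{2c_2}\enspace.
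\end{equation}

For a function $a$, write $\hat\Sigma[a]=P_N[a(W)K_X\otimes K_X]$, and let $\hat\Sigma=\hat\Sigma[1]$. As in the classical analysis of M-type splines \cite{Cox}, we compare $\hat f_\lambda-f^*$ with its linearization
\[
\Delta=(\hat\Sigma[\psi']+\lambda)^{-1}P_N[\psi(W)K_X]\enspace.
\]
Let $\Omega'$ be the event on which
\begin{align}
&\hat\Sigma[\ind_{[-1,1]}]+\lambda\succeq c(\Sigma+\lambda),\qquad\hat\Sigma[1+\psi^2]\preceq C(\Sigma+\lambda)\enspace,\label{eq:E1}\\
&P_N\big[K(X,X)\ind_{K(X,X)>M^2/R^2}\big]\leq2\rho/R^2\enspace,\label{eq:E2}\\
&\|\Delta\|_{L_2}^2+\|\Delta\|_N^2\leq C\lambda^{-p}/N,\qquad\|(\hat\Sigma+\nu)^{-1/2}\hat\Sigma\Delta\|^2\leq C\nu^{-p}/N\enspace,\label{eq:E3}\\
&\max_i\Delta(X_i)^2\leq N^{-c_2}M^{-3}\enspace.\label{eq:E4}
\end{align}

\subsection{Deterministic argument}

\begin{Lemma}\label{lem:remainder}
On $\Omega'$, the remainder $h=\hat f_\lambda-f^*-\Delta$ satisfies $\|h\|_{L_2}^2+\|h\|_N^2\leq C\rho$.
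\end{Lemma}

\begin{proof}
Let $e_i=\psi(W_i-\Delta(X_i))-\psi(W_i)+\psi'(W_i)\Delta(X_i)$, so that $|e_i|\leq\Delta(X_i)^2$. By \eqref{eq:E3}, \eqref{eq:E4} and $\lambda^{-p}/N\leq M\rho$,
\begin{equation}\label{eq:e}
\sigma\|e\|_N^2\leq CN^{-c_2}\sigma\rho/M^2\leq CN^{-c_2}\lambda R^2\enspace.
\end{equation}
The definition of $\Delta$ gives $P_N[\psi(W-\Delta)K_X]=\lambda\Delta+P_N[eK_X]$. Subtracting the optimality condition $P_N[\psi(W-\Delta-h)K_X]=\lambda\hat f_\lambda$ yields
\[
\lambda h+P_N\big[\big(\psi(W-\Delta)-\psi(W-\Delta-h)\big)K_X\big]=-\lambda f^*+P_N[eK_X]\enspace.
\]
Take the inner product with $u=(1\wedge4R/\|h\|)\,h$. Since $\psi$ is increasing, the left side can only decrease when $h$ is replaced by $u$. Using \eqref{eq:P2} and $|\Delta(X_i)|\leq1$, we obtain
\begin{equation}\label{eq:basic}
\lambda\|u\|^2+D\leq\lambda R\|u\|+\|e\|_N\|u\|_N,\qquad D=\frac1{32\sigma}P_N\big[\ind_{|W|\leq1}(u^2\wedge M|u|)\big]\enspace.
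\end{equation}

Where $K(x,x)\leq M^2/R^2$, we have $|u(x)|\leq4M$, and so $u^2\leq4(u^2\wedge M|u|)$. Elsewhere we use $u(x)^2\leq16R^2K(x,x)$ and \eqref{eq:E2}. Thus $P_N[\ind_{|W|\leq1}u^2]\leq128\sigma D+32\rho$. By \eqref{eq:E1} and $\rho=\sigma\lambda R^2$,
\begin{equation}\label{eq:norms}
\|u\|_{L_2}^2+\|u\|_N^2\leq C\sigma(D+\lambda R^2)\enspace.
\end{equation}
With \eqref{eq:e}, it follows that
\[
\|e\|_N\|u\|_N\leq\tfrac12(D+\lambda R^2)+C\sigma\|e\|_N^2\leq D/2+\lambda R^2\enspace.
\]
So \eqref{eq:basic} gives $\lambda\|u\|^2+D/2\leq\lambda R\|u\|+\lambda R^2$. This forces $\|u\|\leq2R$, hence $u=h$, and $D\leq6\lambda R^2$. The result follows from \eqref{eq:norms}.
\end{proof}

In Theorem~\ref{thm:upper}, \eqref{eq:rate} gives $\lambda^{-p}/N=\rho$. So both of its bounds hold on $\Omega'$, by \eqref{eq:E3} and Lemma~\ref{lem:remainder}.

In Theorem~\ref{thm:refit}, we have $\nu^{-p}/N=\rho=\rho_*$ and $\tilde f=(\hat\Sigma+\nu)^{-1}\hat\Sigma\hat f_\lambda$. By \eqref{eq:E1}, $\Sigma\preceq C(\hat\Sigma+\nu)$. Hence, on $\Omega'$,
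\begin{align*}
\|\tilde f-f^*\|_{L_2}&\leq C\big\|(\hat\Sigma+\nu)^{-1/2}(-\nu f^*+\hat\Sigma h+\hat\Sigma\Delta)\big\|\\
&\leq C\big(\sqrt\nu R+\|h\|_N+\sqrt{\nu^{-p}/N}\big)\leq C\sqrt{\rho_*}\enspace.
\end{align*}

\subsection{Control of the stochastic event}

\begin{Proposition}
$\bP(\Omega')\geq1-\varepsilon_N$.
\end{Proposition}

\begin{proof}
Call an event \emph{negligible} if its probability is at most $\exp(-N^c)$. Let $\bar K_x=K_x\ind_{K(x,x)\leq U}$ and $\bar\Sigma=\bE[\bar K_X\otimes\bar K_X]$. If $q=\infty$, this truncation has no effect. If $q<\infty$, it alters the sample with probability at most $NU^{-q/2}=N^{-2\omega}$, and $\|\Sigma-\bar\Sigma\|\leq U^{1-q/2}=1/N\leq\lambda$.

For $a=\ind_{[-1,1]}$ and for $a=1+\psi^2$, apply Lemma~\ref{lem:tools}(iii) to
\[
y=\big(a(W)/\bE a(W)\big)^{1/2}(\Sigma+\lambda)^{-1/2}\bar K_X\enspace.
\]
Here $\|y\|^2\leq CM^2U/\lambda$. By \eqref{eq:large}, outside a negligible event, an unaltered sample satisfies
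\[
-\tfrac14(\Sigma+\lambda)\preceq\hat\Sigma[a]/\bE a(W)-\bar\Sigma\preceq\tfrac14(\Sigma+\lambda)\enspace.
\]
Since $\Sigma-\lambda\preceq\bar\Sigma\preceq\Sigma$, this gives \eqref{eq:E1}.

The variable $\|\bar K_X\|^2\ind_{K(X,X)>M^2/R^2}$ lies in $[0,U]$. Its mean is at most $(M/R)^{2-q}=\rho/R^2$ if $q<\infty$, and is zero if $q=\infty$. For $\gamma\in\{\lambda,\nu\}$, the variable $\|(\Sigma+\gamma)^{-1/2}\bar K_X\|^2$ lies in $[0,U/\gamma]$, and its mean is at most $\sum_k\lambda_k/(\lambda_k+\gamma)\leq C\gamma^{-p}$. By Chernoff's bound and \eqref{eq:large}, outside a negligible event, an unaltered sample satisfies \eqref{eq:E2} and
\begin{equation}\label{eq:trace}
\tr\big((\Sigma+\gamma)^{-1}\hat\Sigma\big)\leq C\gamma^{-p}\qquad\text{for }\gamma\in\{\lambda,\nu\}\enspace.
\end{equation}

All these properties depend only on $(X_i,|W_i|)_{i\leq N}$. We condition on values for which they hold. Since $\psi$ is odd and $\psi'$ is even, $\Delta$ is then a Rademacher sum in $\cH_K$. By \eqref{eq:E1}, the operators $\hat\Sigma[\psi']+\lambda$, $\hat\Sigma+\lambda$ and $\Sigma+\lambda$ are equivalent up to constants. So the covariance of $\Delta$ satisfies
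\[
\frac1N(\hat\Sigma[\psi']+\lambda)^{-1}\hat\Sigma[\psi^2](\hat\Sigma[\psi']+\lambda)^{-1}\preceq\frac CN(\hat\Sigma+\lambda)^{-1}\enspace.
\]
In particular, $\Delta(X_i)$ has variance at most $CU/(N\lambda)\leq CN^{-2c_2}M^{-3}$. Hoeffding's inequality and a union bound give \eqref{eq:E4} outside a negligible event.

The covariances of $\Sigma^{1/2}\Delta$ and $\hat\Sigma^{1/2}\Delta$ have norm at most $C/N$ and, by \eqref{eq:trace} and the eigenvalue condition, trace at most $C\lambda^{-p}/N$. The covariance of $(\hat\Sigma+\nu)^{-1/2}\hat\Sigma\Delta$ is dominated by $(C/N)(\hat\Sigma+\nu)^{-1}\hat\Sigma$. It has norm at most $C/N$ and trace at most $C\nu^{-p}/N$. Apply Lemma~\ref{lem:tools}(iv) with $x=\lambda^{-p}$ and $x=\nu^{-p}$, which are both at least $\rho^{-p}\geq N^c$. This gives \eqref{eq:E3} outside a negligible event.
\end{proof}

\subsection{The minimax lower bound}

This is Assouad's argument. Let $\rho=\rho_*$ and define $d$ and $\kappa$ as in Section~\ref{app:lower}. Take $\mu$ uniform on $\kappa e_1,\dots,\kappa e_d$, and $f^*(\kappa e_j)=c_3\epsilon_j\sqrt\rho$ with independent uniform signs $\epsilon_j$. The non-zero eigenvalues equal $(3d)^{-1/p}$, and $\|f^*\|^2=c_3^2(3d)^{1/p}\rho\leq6^{1/p}c_3^2R^2$. So Assumption~\ref{ass:model} holds for small $c_3$.

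Flipping one sign moves the law of the sample by at most $(NIc_3^2\rho/d)^{1/2}\leq c_3\sqrt I$ in total variation. For small $c_3$, any estimator therefore gets each sign wrong with probability at least $0.45$. It then gets at least $d/10$ signs wrong with probability at least $0.35/0.9>1/3$. In that case its squared error is at least $c_3^2\rho/10$. It remains to fix the signs. \qed

\section{Proof of Theorem~\ref{thm:spline}}\label{app:spline}

We first check the eigenvalue condition. For any $\mu$, one can remove at most $k-1$ points from $(0,1]$ so that each remaining interval $J$ satisfies $|J|+\mu(J)\leq2/k$. If $f\in\cH_K$ vanishes at these points, then $\int_Jf^2d\mu\leq\mu(J)|J|\int_J(f')^2\leq k^{-2}\int_J(f')^2$. Hence $\lambda_k\leq k^{-2}$.

We use the notation of Section~\ref{app:lower}, with $S=1$, $M=R$ and $\kappa^2=1/(9d)$. Condition \eqref{eq:S} holds because $N\rho\geq N^{1/3}$. Keep the same masses, but place them at
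\[
x_j=\frac14+\frac{j-1}{4d}\quad(1\leq j\leq d+1),\qquad x_0=\frac12+\frac{2t^2}{R^2}\leq1\enspace,
\]
with the remaining mass at $0$. Take all of $\epsilon_1,\dots,\epsilon_d$ equal to one uniform sign $\epsilon$. Let $f^*$ vanish at $0$, equal $\epsilon\delta$ on $[1/4,1/2]$, equal $t$ on $[x_0,1]$, and be linear in between. Since $\delta\leq1/32\leq t/8$,
\[
\|f^*\|^2=4\delta^2+(t-\epsilon\delta)^2R^2/(2t^2)\leq R^2\enspace.
\]

The case $\tau=0$ is treated as before, so assume that $\tau>0$. The proofs of \eqref{eq:O2} and \eqref{eq:onej} are unchanged. Hence the fraction of indices $j$ with $Z_j<-\tau$ has mean at least $0.99\cdot0.4$, and it is at least $1/5$ with probability at least $0.24$. We can therefore fix $(t,\epsilon)$ such that this property and \eqref{eq:O2} hold together with probability at least $1/5$.

On this event, suppose that $\|\hat f_\lambda-f^*\|_{L_2}^2\leq c_1\rho$ for some $\lambda>0$, and write $u_j=\hat f_\lambda(x_j)$. By \eqref{eq:good}, and since $3d/100+2<d/5$, some $j\in\{2,\dots,d-1\}$ satisfies $Z_j<-\tau$, $\epsilon u_j>0$ and $|u_{j\pm1}|\leq2\delta$. With $\Lambda=2N\lambda$ and $z_i$ as in \eqref{eq:kkt}, optimality gives
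\[
\sum_iz_i\varphi(X_i)=\Lambda\int_0^1\hat f_\lambda'\varphi'\qquad\text{for all }\varphi\in\cH_K\enspace.
\]
Take for $\varphi$ the hat function on $[x_{j-1},x_{j+1}]$, multiplied by $\epsilon$. Then
\[
-\tau>Z_j\geq4d\Lambda\epsilon(2u_j-u_{j-1}-u_{j+1})\geq-16d\Lambda\delta\enspace.
\]
Take next $\varphi$ equal to $0$ on $[0,1/2]$, equal to $1$ on $[x_0,1]$, and linear in between. Then
\[
Z_0\geq\Lambda(u_0-u_{d+1})\frac{R^2}{2t^2}\geq\frac{\Lambda R^2}{4t}\enspace.
\]
Thus $tZ_0\geq R^2\tau/(64d\delta)$, which contradicts \eqref{eq:O2}. \qed

\section{Supplementary lemmas}\label{app:supp}

\begin{Lemma}\label{lem:round}
Let $\phi:\ell_2\to[0,\infty]$ be even and convex with $\phi(0)=0$, and let $D,n\geq2$ be integers. There is a linear isometry $V:\bR^D\to\ell_2$ with the following property. For every $a\in\{1/n,2/n,\dots,n\}$, the set $E_a=V^*\{\phi\leq a\}$ satisfies
\[
v\in E_a\ \text{ and }\ \|v'\|<(1-1/n)\|v\|\quad\Longrightarrow\quad v'\in E_a\enspace.
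\]
\end{Lemma}

\begin{proof}
Let $h_a(x)=\sup\{\inr{\theta,x}:\phi(\theta)\leq a\}\in[0,\infty]$. This function is even and sublinear. Call a subspace \emph{round} for $h_a$ if $\inf h_a\geq(1-1/n)\sup h_a$ on its Euclidean unit sphere. Dvoretzky's theorem \cite{Dvoretzky} states that for each $k$ there is $k'\geq k$, depending only on $k$ and $n$, such that every norm on a Euclidean space of dimension at least $k'$ has a round subspace of dimension $k$.

Let $G\subset\ell_2$ have dimension $3k'$. The sets $G_0=G\cap\{h_a=0\}$ and $G_1=G\cap\{h_a<\infty\}$ are subspaces, and one of $G_0$, $G_1\ominus G_0$, $G\ominus G_1$ has dimension at least $k'$. On these three spaces $h_a$ is, respectively, zero, a norm, and infinite outside the origin. In all cases $G$ has a round subspace of dimension $k$.

Roundness passes to subspaces. Start from a large enough dimension and repeat this step for each of the $n^2$ levels. We obtain a subspace of dimension $D$ that is round for every $h_a$. Let $V$ be an isometry onto it.

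The support function of $E_a$ is $h_a\circ V$. If $v\in E_a$, its supremum on the unit sphere is at least $\|v\|$, so its infimum is at least $(1-1/n)\|v\|$. Hence the closure of $E_a$ contains the ball of that radius. Finally, a convex subset of $\bR^D$ contains the interior of its closure.
\end{proof}

\begin{Lemma}[Classical inequalities]\label{lem:tools}
The following hold with absolute constants.
\begin{itemize}
\item[(i)] \emph{(Esseen \cite{Esseen})} Let $\xi_i$ be independent real variables, with independent copies $\xi_i'$, and let $\tau>0$. Then
\[
\bP\Big(\Big|\sum_i\xi_i\Big|\leq\tau\Big)\leq C\Big(\sum_i\bE\big[\tau^{-2}(\xi_i-\xi_i')^2\wedge1\big]\Big)^{-1/2}\enspace.
\]
\item[(ii)] \emph{(Symmetrization and Dudley's bound for VC classes \cite[Section 8.3]{Vershynin})} Let $Z_1,\dots,Z_d$ be independent vectors in $\bR^S$. With a supremum over half-spaces $E$,
\[
\bE\sup_E\Big|\frac1d\sum_{j=1}^d\big(\ind_{Z_j\in E}-\bP(Z_j\in E)\big)\Big|\leq C\sqrt{S/d}\enspace.
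\]
\item[(iii)] \emph{(Rudelson and Vershynin \cite[Theorem 3.1]{RV})} Let $y_1,\dots,y_N$ be i.i.d.\ copies of a vector $y$ in a separable Hilbert space, with $\|y\|^2\leq b$ and $\|\bE\,y\otimes y\|\leq1$. Then
\[
\bP\Big(\Big\|\frac1N\sum_iy_i\otimes y_i-\bE\,y\otimes y\Big\|>\frac14\Big)\leq2\exp\Big(-\frac{cN}{b\log N}\Big)\enspace.
\]
\item[(iv)] \emph{(\cite[Theorem 4.7]{LT})} Let $\Xi$ be a Rademacher sum in a Hilbert space, with covariance $\mathcal Q$. For all $x>0$,
\[
\bP\big(\|\Xi\|^2>C(\tr\mathcal Q+x\|\mathcal Q\|)\big)\leq4e^{-x}\enspace.
\]
\end{itemize}
\end{Lemma}

The symmetrization behind (ii) does not require identical distributions. Inequality (iii) is stated in \cite{RV} in finite dimension, with constants free of the dimension, and it extends by projection.

\end{document}
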